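\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\Int}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Three Lions and Finitely Many Lakes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Abrahamsen, Holm, Rotenberg, and Wulff-Nilsen showed that three lions can catch a man in a bounded planar region with a rectifiable boundary and finitely many lakes.
Time is continuous, all players are points of speed at most one, and a lion has to reach the exact position of the man.

We give a short proof based on one manoeuvre, in which one lion stands guard, a second sweeps a shortest path across the region, and a third advances towards the man whenever he delays the sweep.
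The manoeuvre both disposes of the lakes and catches the man, so no separate endgame is needed.
We carry it out in polygonal regions and obtain the general case by a non-constructive limit argument.
If there are $k$ lakes and the boundary has length $\ell$, the man is caught within time $O((k+1)\ell)$.
\end{abstract}

\section{Introduction}

Can a lion catch an equally fast man when both are points in a circular arena?
This question of Rado became famous through Littlewood's Miscellany~\cite{littlewood}, partly because the natural answer is wrong.
The lion appears to win by moving outwards along the radius through the man, but in 1952 Besicovitch found a way for the man to survive.
Two lions do suffice in a disk~\cite{croft}.

If the arena has lakes, which nobody may enter, the game starts to resemble the game of cops and robber on a planar graph.
Aigner and Fromme~\cite{aigner} showed that three cops win on every connected planar graph: two of them confine the robber by guarding shortest paths, and the third cuts his territory with another such path.
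Bhadauria et al.~\cite{bhadauria} carried this over to polygonal regions, and Beveridge and Cai~\cite{beveridge} to regions with piecewise analytic boundary.
In both papers the players take turns, and then a single lion can finish the hunt once the lakes are gone.
Besicovitch's strategy rules this out in continuous time.
Mohar~\cite{mohar} considered a turn-based game on compact geodesic surfaces and showed that in genus zero, three cops can get arbitrarily close to the robber.

Exact capture in continuous time is the first main result of Abrahamsen, Holm, Rotenberg, and Wulff-Nilsen~\cite[Theorem~1]{abrahamsen}:
three lions win in every compact connected region bounded by finitely many disjoint rectifiable simple closed curves.
There are such regions where two lions lose~\cite{bhadauria,abrahamsen}.
The proof in~\cite{abrahamsen} has three stages.
First, the lakes are removed by three kinds of cutting moves, which involve guarding paths that are shortest only among those separating certain lakes.
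Next, the lions change their method of guarding and repeatedly halve the coast available to the man, possibly infinitely often.
Finally, if he ends up in a pseudo-triangle, they apply a strategy of Jankovi\'c~\cite{jankovic}.

In Section~\ref{sec:main}, we prove the theorem with one manoeuvre in place of these stages.
Let $u(t)$ be the geodesic distance from a fixed point $a$ to the man.
One lion, the \emph{sweeper}, guards a shortest path from $a$ by staying at distance $u(t)$ from $a$.
This leaves it speed $1-|u'|$ for moving the far end of the path.
Another lion, the \emph{chaser}, stays on the shortest path from $a$ to the man, and it can advance along this path at speed $|u'|$.
\emph{The two rates add up to $1$}, so one of the two lions soon completes its task.
Either way, the man is caught or he loses a lake.
The proof also bounds the capture time, and the boundary curves need not be simple or disjoint.

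Our contribution is this pairing of two lions and the observation that it does all the work.
The separate ingredients have earlier sources.
Guarding a shortest path is due to Aigner and Fromme.
Sliding an endpoint until a shortest path touches a lake is taken from~\cite{abrahamsen}; see also~\cite[Lemma~1.6]{beveridge}.
Spare speed is used to advance a guarded segment in Jankovi\'c's strategy, as described in~\cite{abrahamsen}.
The chaser plays the classical radius strategy, which was developed for turn-based games by Sgall~\cite{sgall}, by Isler et al.~\cite{isler} in simple polygons, and by Beveridge and Cai in CAT(0) spaces.
Ames et al.~\cite[Lemma~3.12]{ames} let such a lion chase a projection of the man, so that it ends up either catching him or standing guard, and we do likewise.
Our limit argument follows Bollob\'as, Leader, and Walters~\cite[Lemma~3 and the subsequent remark]{bollobas}.

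\subsection{Definitions}

The model is that of~\cite{bollobas,abrahamsen}.
Each player moves along a $1$-Lipschitz function $[0,\infty)\to R$ from a given starting point, where $R\subset\RR^2$ is the arena.
A \emph{strategy} for the lions assigns to every man path $m$ a path $l_i$ for each lion, in such a way that $l_i|_{[0,t]}$ depends only on $m|_{[0,t]}$.
It \emph{catches the man within time $T$} if for every $m$, we have $l_i(t)=m(t)$ for some $i$ and some $t\le T$.
The \emph{lakes} of $R$ are the bounded components of $\RR^2\setminus R$.

We write $|A|$ for the length of a curve $A$.
A \emph{simple polygon} includes its boundary and its interior.
A \emph{polygonal region} $K$ is obtained from a simple polygon by deleting the interiors of finitely many disjoint simple polygons lying in its interior.
Shortest paths in $K$ are simple polygonal arcs, and $d_K(x,y)$ denotes the length of one from $x$ to $y$.
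We parametrize them by arc length on $[0,\infty)$, letting them rest at $y$ after they arrive.
Note that
\begin{equation}\label{eq:diam}
d_K(x,y)\le|\partial K|.
\end{equation}
Indeed, follow the segment $xy$, whose length is at most $|\partial K|/2$, and on meeting a boundary curve, go the shorter way around that curve to its last point on the segment.

If two paths $A,B$ have the same endpoints, $A+B$ is the closed curve that they form.
A closed curve \emph{encloses} a point $x$ if it avoids $x$ and has odd winding number around $x$.
We use three standard properties of winding numbers.
\begin{itemize}
\item[(W1)] If $A+B$ encloses $x$, and $Q$ is a path with the same endpoints that avoids $x$, then $A+Q$ or $B+Q$ encloses $x$.
\item[(W2)] If a closed curve and an enclosed point move continuously without meeting, the point remains enclosed.
\item[(W3)] A closed curve in a simple polygon $D$ encloses only interior points of $D$.
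\end{itemize}

\section{Capture by Three Lions}\label{sec:main}

The following statement contains Theorem~1 of~\cite{abrahamsen}.

\begin{theorem}\label{thm:main}
Let $R\subset\RR^2$ be a compact connected set with $k<\infty$ lakes, whose boundary is a union of finitely many rectifiable curves of total length $\ell$.
From any starting positions, three lions have a strategy in $R$ that catches the man within time $130(k+1)\ell$.
\end{theorem}

We first allow the lions to wade a little into the water.
Since the resulting time bound does not depend on how far they may wade, we can withdraw this privilege in Section~\ref{sec:limit}.

\begin{proposition}\label{prop:wade}
Let $P$ be a polygonal region with $k$ lakes and boundary length $\Lambda$, and let $R$ be a compact subset of $\Int P$.
If the man moves in $R$ and the lions move in $P$, then three lions can catch him within time $10(k+1)\Lambda$.
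\end{proposition}

Until Section~\ref{sec:limit}, we let $P$, $R$, and $\Lambda$ be as in the proposition.
All lions stop when the man is caught, so we describe their moves only up to that time.

\subsection{Moving along shortest paths}

A lion \emph{guards} a set $A$ if it follows a rule that places it at $m(t)$ whenever $m(t)\in A$.
In particular, every lion guards every set disjoint from $R$.

Suppose that the man stays in a polygonal region $K\subseteq P$, and let $Q$ be a shortest path in $K$ starting at $a$.
The function $u(t)=d_K(a,m(t))$ is $1$-Lipschitz, so a lion can follow the point $Q(u(t))$, and by doing so it guards $Q$.
To reach this point, the lion walks to $a$ and then along $Q$.
By~\eqref{eq:diam} and the intermediate value theorem, this takes time at most $\Lambda+|Q|$.
Whenever we send a lion to guard a shortest path, we mean this rule.

We also need to move from one shortest path to another.
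Let $D$ be a simple polygon.
It is obtained by gluing triangles one at a time along an edge, so $(D,d_D)$ is a CAT(0) space~\cite[Theorem~II.11.1]{bridson}.
This means that two points on a triangle of shortest paths in $D$ are at most as far apart as the corresponding points on a Euclidean triangle with the same side lengths.
Consequently, shortest paths in $D$ are unique, and every locally shortest path is shortest~\cite[Proposition~II.1.4]{bridson}.
Fix $a\in D$, and let $\gamma_x$ be the shortest path in $D$ from $a$ to $x$.

\begin{lemma}\label{lem:speed}
\leavevmode
\begin{itemize}
\item[(i)] For all $x,y\in D$ and $r,r'\ge0$, we have $\|\gamma_x(r)-\gamma_y(r')\|\le d_D(x,y)+|r-r'|$.
\item[(ii)] On a closed time interval, let $m$ be a $1$-Lipschitz path in $D$, let $u(t)=|\gamma_{m(t)}|$, and let $\rho$ be a Lipschitz function with $0\le\rho\le u$ and with $\rho'=|u'|$ almost everywhere.
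Then $l(t)=\gamma_{m(t)}(\rho(t))$ is $1$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a Euclidean triangle with sides $|\gamma_x|$, $|\gamma_y|$, and $d_D(x,y)$, and let $\theta$ be the angle between the first two sides (arbitrary if one of them is zero).
For $r\le|\gamma_x|$ and $r'\le|\gamma_y|$, the CAT(0) property and the law of cosines give
\begin{equation}\label{eq:cos}
\begin{aligned}
\|\gamma_x(r)-\gamma_y(r')\|^2-(r-r')^2
&\le 2rr'(1-\cos\theta)\\
&\le 2|\gamma_x||\gamma_y|(1-\cos\theta)
= d_D(x,y)^2-(|\gamma_x|-|\gamma_y|)^2.
\end{aligned}
\end{equation}
For any $r\ge0$, the numbers $\min\{r,|\gamma_x|\}$ and $\min\{r,|\gamma_y|\}$ differ by no more than $|\gamma_x|$ and $|\gamma_y|$ do.
Hence $\|\gamma_x(r)-\gamma_y(r)\|\le d_D(x,y)$, and (i) follows.
In the situation of (ii), inequality~\eqref{eq:cos} yields
\[
\|l(t+h)-l(t)\|^2\le h^2-\bigl(u(t+h)-u(t)\bigr)^2+\bigl(\rho(t+h)-\rho(t)\bigr)^2 .
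\]
Thus $l$ is Lipschitz.
Dividing by $h^2$ and letting $h\to0$, we get $\|l'\|\le1$ almost everywhere.
\end{proof}

\subsection{Keeping the man in a cage}

A \emph{cage} is a simple polygon $D$ with $\partial D\subset P$ and the man in its interior, such that $\partial D$ is divided by two points $a,b$ into two arcs, each guarded by its own lion.
Every lake of $P$ is either contained in $D$ or disjoint from $D$.
We call those of the first kind the \emph{lakes in $D$}.
A lake \emph{touches} a set if its closure meets that set.

At all times, the man will be enclosed by a curve that lies in the current cage and consists of two guarded paths.
By (W2) and (W3), he therefore stays in the cage until he is caught.
Each cage will be contained in the previous one, so a guarding rule adopted in one cage remains valid in all later cages.

A lake that touches the boundary can be discarded without any lion changing its behaviour.

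\begin{lemma}\label{lem:trim}
If a lake $L$ in a cage $D$ touches $\partial D$, then there is a cage $D'\subset D$ disjoint from $L$ with $|\partial D'|\le|\partial D|+2|\partial L|$.
\end{lemma}

\begin{proof}
Enlarge $L$ slightly to a simple polygon $L^+$ of perimeter at most $2|\partial L|$ that has $\overline L$ in its interior and is disjoint from $R$ and from the other lakes.
Since $L$ touches $\partial D$, the polygon $L^+$ is not contained in $D$, and hence neither is $\partial L^+$.
So $\partial L^+\cap\Int D$ consists of finitely many arcs, each of which divides $D$ into two simple polygons.
A generic path in $\Int D$ from the man to $L$ crosses $\partial L^+$ an odd number of times, so it crosses one of these arcs, say $\beta$, an odd number of times.
Then $\beta$ separates the man from $L$ in $D$.
Let $D'$ be the part containing the man.

The boundary of $D'$ arises from $\partial D$ by replacing one arc with $\beta\subset P$.
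Take a homeomorphism $\partial D\to\partial D'$ that fixes the rest of $\partial D$.
It maps each of the two guarded arcs $A$ into $A\cup\beta$, and the man never visits $\beta$.
Hence the two images are guarded by the same two lions.
\end{proof}

\subsection{Sweeping the cage}

We come to the manoeuvre announced in the introduction; see Figure~\ref{fig:sweep}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15,font=\small]
\draw[gray] (0,0)--(3,-0.7)--(6,0);
\draw[very thick] (6,0)--(6.5,2)--(5,4)--(1,3.5)--(0,0);
\filldraw[fill=gray!35] (3.45,1.8)--(3.7,2.9)--(2.5,2.5)--cycle;
\draw[gray] (0,0)--(6,0);
\draw[very thick] (0,0)--(6.25,1);
\draw[dashed] (0,0)--(5.75,3);
\draw[dotted,thick] (0,0)--(4.7,1.6);
\filldraw[fill=white] (4.7,1.6) circle (2.2pt);
\node[right] at (4.75,1.6) {man};
\fill (4.90,0.784) circle (2.2pt);
\node[below] at (5.0,0.72) {sweeper};
\fill (3.055,1.04) circle (2.2pt);
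\node[right] at (3.12,0.92) {chaser};
\node[left] at (0,0) {$a$};
\node[right] at (6,0) {$b=c(0)$};
\node[right] at (6.25,1) {$c(s(t))$};
\node[above right] at (5.75,3) {$c^*$};
\node[above] at (3,3.75) {$A$};
\end{tikzpicture}
\caption{One lion guards $A$ while the sweeper moves its path towards the dashed path $\gamma_{c^*}$. The chaser stays on the dotted path from $a$ to the man. When the man is beyond $\gamma_{c^*}$, it stays on $\gamma_{c^*}$ instead.}
\label{fig:sweep}
\end{figure}

\begin{lemma}\label{lem:sweep}
Let $D$ be a cage with $|\partial D|\le2\Lambda$ such that no lake in $D$ touches $\partial D$.
Within time $10\Lambda$, the lions can either catch the man or obtain a cage $D'\subseteq D$ with $|\partial D'|\le|\partial D|$ such that some lake in $D$ is disjoint from $D'$ or touches $\partial D'$.
\end{lemma}

\begin{proof}
Let $a,b$ be the endpoints of the two guarded arcs, let $K$ be the polygonal region $D\cap P$, and put $u(t)=d_K(a,m(t))$.
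As before, $\gamma_x$ is the shortest path from $a$ to $x$ in $D$, which ignores the lakes.

Call a point $c\in\partial D$ \emph{critical} if some shortest path in $K$ from $a$ to $c$ touches a lake in $D$.
Equivalently, $d_K(a,p)+d_K(p,c)=d_K(a,c)$ for some $p$ on the boundary of such a lake.
By compactness, the critical points form a closed set, and $a$ is not critical.
If $c$ is not critical, then a shortest path in $K$ from $a$ to $c$ is locally shortest in $D$, so it equals $\gamma_c$.

\medskip\noindent\emph{Step 1: Guarding a shortest path.}
The free lion guards a shortest path $B$ in $K$ from $a$ to $b$.
By (W1), the man is then enclosed by $A+B$, where $A$ is one of the two guarded arcs of $\partial D$.
The lion on the other arc becomes free.

Let $c(\sigma)$, for $0\le\sigma\le|A|$, traverse $A$ from $b$ to $a$ at unit speed.
Let $c^*=c(\sigma^*)$ be the first critical point on the way, or $c^*=a$ if there is none, and let $A^*$ be the part of $A$ between $a$ and $c^*$.
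Our next aim is the following situation.
\begin{itemize}
\item[$(*)$] The man is enclosed by $A^*+B^*$, where $B^*$ is a shortest path in $K$ from $a$ to $c^*$, and two lions guard $A^*$ and $B^*$.
\end{itemize}
If $\sigma^*=0$, this holds already and we skip Step~2.

\medskip\noindent\emph{Step 2: Sweeping and chasing.}
Now $b$ is not critical, so $B=\gamma_b$.
We have $\gamma_{c(\sigma)}\subset K$ for all $\sigma<\sigma^*$, and by Lemma~\ref{lem:speed}(i) also for $\sigma=\sigma^*$.
These paths are therefore shortest in $K$, and
\begin{equation}\label{eq:fan}
\text{if $m(t)\in\gamma_{c(\sigma)}$ with $\sigma\le\sigma^*$, then $\gamma_{m(t)}$ is the initial part of $\gamma_{c(\sigma)}$ of length $u(t)$.}
\end{equation}
Let $C_\sigma$ be the closed curve formed by $\gamma_{c(\sigma)}$ and the part of $A$ between $c(\sigma)$ and $a$.
It depends continuously on $\sigma$ by Lemma~\ref{lem:speed}(i).

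The lion on $A$ keeps guarding $A$, and the lion on $B$ becomes the sweeper.
The free lion walks to $a$ and becomes the chaser.
When it arrives, we reset the clock to $0$ and define
\[
\rho(t)=\int_0^t|u'(\tau)|\,d\tau\qquad\text{and}\qquad s(t)=t-\rho(t).
\]
Both functions are nondecreasing and $1$-Lipschitz, and their values at $t$ depend only on the man's path up to time $t$.
At time $t$, the sweeper stands at $\gamma_{c(s(t))}(u(t))$, and the chaser stands at
\[
l(t)=\begin{cases}
\gamma_{c^*}(\rho(t))&\text{if $C_{\sigma^*}$ encloses $m(t)$,}\\
\gamma_{m(t)}(\rho(t))&\text{otherwise.}
\end{cases}
\]
The step ends as soon as $s(t)=\sigma^*$ or $\rho(t)=u(t)$.
Since $t=s(t)+\rho(t)$, this happens by time $|A|+|\partial K|$.
We check that both lions move legally until then.

\emph{The sweeper} stays in $K$.
By Lemma~\ref{lem:speed}(i), its displacement between times $t<t'$ is at most
\[
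s(t')-s(t)+|u(t')-u(t)|\le s(t')-s(t)+\rho(t')-\rho(t)=t'-t.
\]
By~\eqref{eq:fan}, it catches the man if he is on $\gamma_{c(s(t))}$ at time $t$.
As $A$ is guarded too, (W2) shows that $C_{s(t)}$ encloses $m(t)$ throughout the step.

\emph{The chaser} also stays in $K$.
This is clear in the first case of its definition.
In the second case, $m(t)$ is enclosed by $C_{s(t)}$ but not by $C_{\sigma^*}$, so by (W2) it lies on $C_\sigma$ for some $\sigma\le\sigma^*$.
It does not lie on $A$, so it lies on $\gamma_{c(\sigma)}$.
By~\eqref{eq:fan}, we have
\begin{equation}\label{eq:second}
\gamma_{m(t)}\subset K\quad\text{and}\quad|\gamma_{m(t)}|=u(t)\qquad\text{in the second case.}
\end{equation}
To bound the chaser's speed, let $Z$ be the closed set of times at which the man is on $\gamma_{c^*}$.
At these times the two formulas for $l(t)$ agree, by~\eqref{eq:fan} and because $\rho\le u$.
The first formula is $1$-Lipschitz in $t$, so $l$ is $1$-Lipschitz on $Z$.
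On a closed interval whose interior avoids $Z$, one formula is valid throughout, by (W2).
If it is the second, then \eqref{eq:second} and Lemma~\ref{lem:speed}(ii) apply.
So $l$ is $1$-Lipschitz on every such interval.
Splitting any other interval $[t,t']$ at its first and last points in $Z$, we get $\|l(t')-l(t)\|\le t'-t$.

Consider the end of the step.
If $s(t)=\sigma^*$, then $C_{\sigma^*}$ encloses the man and the sweeper is at $\gamma_{c^*}(u(t))$.
If $\rho(t)=u(t)$, then either the chaser has caught the man, by~\eqref{eq:second}, or $C_{\sigma^*}$ encloses the man and the chaser is at $\gamma_{c^*}(u(t))$.
The lion at that point guards $B^*=\gamma_{c^*}$ from now on, and $(*)$ holds.

\medskip\noindent\emph{Step 3: Forming the new cage.}
A curve consisting of one point encloses nothing, so $(*)$ implies $c^*\ne a$.
Hence $c^*$ is critical.
The free lion guards a shortest path $Q$ in $K$ from $a$ to $c^*$ that touches a lake $L$ in $D$.
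By (W1), the man is then enclosed by $Q+F$ for some $F\in\{A^*,B^*\}$.
Neither $Q$ nor $B^*$ is longer than either arc of $\partial D$ between $a$ and $c^*$, so $|Q|+|F|\le|\partial D|$.

Each component of $F\setminus Q$ forms a simple closed curve together with the part of $Q$ between its ends.
Modulo $2$, these finitely many curves add up to $Q+F$, because the difference is a cycle contained in the simple arc $Q$.
So one of them encloses the man.
It bounds a cage $D'\subseteq D$ with $|\partial D'|\le|\partial D|$.
Each component of $Q\setminus\partial D'$ contains $a$ or $c^*$, and these points lie on $\partial D$, so $Q$ avoids $\Int D'$.
Since $L$ touches $Q$, it is disjoint from $D'$ or touches $\partial D'$.

Steps 1 and 3 each take time at most $\Lambda+|\partial D|/2\le2\Lambda$, and Step~2 takes time at most $\Lambda+|A|+|\partial K|\le\Lambda+2\Lambda+3\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wade}]
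The exterior boundary of $P$ is disjoint from $R$, so it bounds a cage.
Starting from this cage, apply Lemma~\ref{lem:trim} whenever a lake in the cage touches its boundary, and apply Lemma~\ref{lem:sweep} otherwise.
Lemma~\ref{lem:trim} takes no time and is applied at most once to each lake, so all cages have perimeter at most $2\Lambda$.
The number of lakes in the cage decreases from one application of Lemma~\ref{lem:sweep} to the next, and in a cage without lakes that lemma can only end in capture.
Hence it is applied at most $k+1$ times.
Every choice made by the lions depends only on the man's path so far, so this is a strategy.
\end{proof}

\subsection{Keeping the lions on land}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\ell>0$, since otherwise $R$ is a point.
Mark one point in each lake of $R$.
For small $\delta>0$, choose points along each boundary curve at intervals of arc length $\delta$.
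Around each of them, centre a closed axis-parallel square of side between $2\delta$ and $3\delta$, such that no two sides are collinear.
The interiors of these $\ell/\delta+O(1)$ squares cover $\partial R$.
So the union of $R$ and the squares is a polygonal region with $R$ in its interior, and its boundary length is at most $12\ell+O(\delta)\le13\ell$.
Fill in those of its lakes that contain no marked point, and call the result $P_\delta$.
It has at most $k$ lakes.

Every $x\notin R$ has a neighbourhood that is disjoint from $P_\delta$ for all small $\delta$.
Indeed, a small closed disk around $x$ can be joined to a marked point or to infinity by a path, such that the disk and the path have positive distance from $R$.
For small $\delta$, they avoid all the squares.

Take $\delta_n\to0$ and put $T=130(k+1)\ell$.
By Proposition~\ref{prop:wade}, the lions have a strategy in $P_{\delta_n}$ that catches the man within time $T$.
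Let $l_1^n,l_2^n,l_3^n$ be its response to a man path $m$.
Fix a non-principal ultrafilter $\mathcal U$ on the positive integers, the same for all $m$, and define
\[
l_i(t)=\lim_{n\to\mathcal U}l_i^n(t).
\]
The limits exist because the sequences are bounded.
Each $l_i$ is $1$-Lipschitz and has the prescribed starting point, and it stays in $R$ by the previous paragraph.
The point $l_i(t)$ depends only on $m|_{[0,t]}$, because every $l_i^n(t)$ does.
We have thus defined a strategy in $R$.

Given $m$, choose $i_n\in\{1,2,3\}$ and $t_n\le T$ with $l^n_{i_n}(t_n)=m(t_n)$, and let $i$ and $t\le T$ be their limits along $\mathcal U$.
Since $\|l^n_{i_n}(t)-m(t)\|\le2|t-t_n|$, we conclude that $l_i(t)=m(t)$.
\end{proof}

\section{Concluding Remarks}

When $k=0$, Lemma~\ref{lem:sweep} is used only once, and its arc $A$ is disjoint from $R$ and needs no guard.
So if the set $R$ in Theorem~\ref{thm:main} has no lakes, two lions suffice.
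Besicovitch's strategy shows that one lion does not suffice in general.

The strategy of Proposition~\ref{prop:wade} is explicit, but the final limit uses the axiom of choice.
Abrahamsen et al.\ remark after their proof that their strategy can be made locally finite in the sense of~\cite{bollobas}.
That property is not part of their theorem, and we do not claim it for our strategy.

They also ask whether three lions win when there are infinitely many lakes of finite total perimeter.
Our time bound grows with the number of lakes, so it does not settle this question.
It would be interesting to know whether the factor $k+1$ can be removed from Proposition~\ref{prop:wade}.

\begin{thebibliography}{99}

\bibitem{abrahamsen}
M.~Abrahamsen, J.~Holm, E.~Rotenberg, and C.~Wulff-Nilsen.
\newblock Best laid plans of lions and men.
\newblock arXiv:1703.03687. Preliminary version in \emph{SoCG 2017}, pages 6:1--6:16.
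Theorem numbers refer to the extended arXiv version.

\bibitem{aigner}
M.~Aigner and M.~Fromme.
\newblock A game of cops and robbers.
\newblock \emph{Discrete Applied Mathematics}, 8(1):1--12, 1984.

\bibitem{ames}
B.~Ames, A.~Beveridge, R.~Carlson, C.~Djang, V.~Isler, S.~Ragain, and M.~Savage.
\newblock A leapfrog strategy for pursuit-evasion in a polygonal environment.
\newblock arXiv:1401.2960, 2014.

\bibitem{beveridge}
A.~Beveridge and Y.~Cai.
\newblock Two-dimensional pursuit-evasion in a compact domain with piecewise analytic boundary.
\newblock arXiv:1505.00297, 2015.

\bibitem{bhadauria}
D.~Bhadauria, K.~Klein, V.~Isler, and S.~Suri.
\newblock Capturing an evader in polygonal environments with obstacles: The full visibility case.
\newblock \emph{The International Journal of Robotics Research}, 31(10):1176--1189, 2012.

\bibitem{bollobas}
B.~Bollob\'as, I.~Leader, and M.~Walters.
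\newblock Lion and man---can both win?
\newblock \emph{Israel Journal of Mathematics}, 189(1):267--286, 2012. arXiv:0909.2524.

\bibitem{bridson}
M.~R. Bridson and A.~Haefliger.
\newblock \emph{Metric Spaces of Non-Positive Curvature}.
\newblock Springer, 1999.

\bibitem{croft}
H.~T. Croft.
\newblock ``Lion and man'': A postscript.
\newblock \emph{Journal of the London Mathematical Society}, 39:385--390, 1964.

\bibitem{isler}
V.~Isler, S.~Kannan, and S.~Khanna.
\newblock Randomized pursuit-evasion in a polygonal environment.
\newblock \emph{IEEE Transactions on Robotics}, 21(5):875--884, 2005.

\bibitem{jankovic}
V.~Jankovi\'c.
\newblock About a man and lions.
\newblock \emph{Matemati\v{c}ki Vesnik}, 2:359--361, 1978.

\bibitem{littlewood}
J.~E. Littlewood.
\newblock \emph{Littlewood's Miscellany}, edited by B.~Bollob\'as.
\newblock Cambridge University Press, 1986.

\bibitem{mohar}
B.~Mohar.
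\newblock The game of Cops and Robber on geodesic spaces.
\newblock arXiv:2205.11633, 2022.

\bibitem{sgall}
J.~Sgall.
\newblock Solution of David Gale's lion and man problem.
\newblock \emph{Theoretical Computer Science}, 259:663--670, 2001.

\end{thebibliography}

\end{document}
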